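\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\Gs}{G^{\star}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pd}{p_{\mathrm{data}}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
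\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\title{Extracting a Near-Best Gaussian Mixture from a Diffusion Model:\\ A Smoothness Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures are the standard test case in the theory of diffusion models, because they approximate general densities and remain mixtures when noise is added. That theory starts from a mixture and studies its scores. We go in the opposite direction. Given black-box access to $L^2$-accurate scores of an arbitrary distribution on $\R^d$ with finite second moment, we construct an explicit mixture of $O(k/\epsilon^2)$ Gaussians. Its total variation error on the early-stopped distribution is at most that of the best $k$-mixture, plus $\epsilon$, plus four times the score error. For fixed $\epsilon$, the running time is polynomial in $d$, with a degree independent of $k$, and quasi-polynomial in $k$. We assume no separation, no minimum weight and no bound on condition numbers. Exactly $k$ components can be obtained in time $\poly(d)\,2^{\widetilde O(k)}$. By comparison, statistical query algorithms that see only the data need complexity $d^{\Omega(k)}$, even for an exact mixture. The proof turns the dimension-free smoothness of Gaussian smoothing into a global search procedure over all means and covariances.
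\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model \cite{swmg15,hja20,ssk21} represents a distribution through the scores of its noisy versions. Accurate scores are enough for sampling \cite{ccl23,cll23} and for evaluating the density \cite{ckmm25}. Both operations treat the model as a black box, and neither tells us what structure it has learned.

Liang, Shi, Song and Zhou \cite{lssz24} proposed to understand diffusion models through Gaussian mixtures with general covariances. Their approach rests on two facts.

\begin{fact}[\cite{s15,lssz24}]\label{fac:start}
Finite Gaussian mixtures are dense among probability densities in total variation. Adding independent Gaussian noise to a $k$-mixture gives a $k$-mixture with the same weights.
\end{fact}

They bound the Lipschitz constant of the score on a region where the density is bounded below, and their bound does not involve $k$. They contrast this with the difficulty that large $k$ causes in learning mixtures. That difficulty is severe: a statistical query (SQ) algorithm needs complexity $d^{\Omega(k)}$ to learn a $k$-mixture to constant accuracy when $d\ge\poly(k)$ \cite{dks17}.

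The contrast suggests a question. Suppose that a diffusion model has been trained, and that some $k$-mixture approximates the data. \emph{Can smoothness be used to find such a mixture from the model, without paying exponentially in $k$?} We show that it can.

\paragraph{Our contribution:}
\begin{itemize}
\item From the scores of an arbitrary distribution we extract a mixture of $O(k/\epsilon^2)$ Gaussians that competes with the best $k$-mixture, with approximation factor one (Theorem~\ref{thm:main}). The time is $\exp(\poly(\log(2k)/\epsilon))$ times a fixed polynomial in the remaining parameters. The score accuracy that we need depends on neither $k$ nor $d$.
\item We obtain the same error with exactly $k$ components, when the exponent is multiplied by $k$ (Theorem~\ref{thm:proper}).
\item We show that any bounded test which distinguishes a known Gaussian from a hidden one gives a random step towards the hidden one (Lemma~\ref{lem:step:informal}). The progress and the success probability are independent of dimension and conditioning.
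\item We give a reduction from improper density estimation to learning with Gaussian mixture output, for classes that are closed under adding noise (Corollary~\ref{cor:improper}).
\end{itemize}

\paragraph{Other studies of recovering Gaussian mixtures.}
For arbitrary covariances, the algorithms of \cite{mv10,bdj22} are polynomial only for fixed $k$, and the sample-optimal method of \cite{abh18} is exponential in $d$. Quasi-polynomial algorithms are known for identity covariances \cite{dk20,gkl24}. For well-conditioned covariances, \cite{cks24} learn a sampler in time $d^{\poly(k/\epsilon)}$, and a recent preprint \cite{psd26} fits a density in quasi-polynomial time. The closest work in our access model is \cite{ckmm25}. It converts scores into a density evaluator, which calls the scores on every input. We know of no earlier algorithm that uses samples, scores or density values and outputs a mixture for arbitrary covariances in time polynomial in $d$ and subexponential in $k$. Table~\ref{tab:compare} summarizes the comparison.

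\begin{table}[!ht]
\centering\small
\begin{tabular}{lllll}
Reference & Access & Covariances & Output & Time for fixed $\epsilon$\\ \hline
\cite{dks17} & SQ & arbitrary & any & at least $d^{\Omega(k)}$\\
\cite{dk20} & samples & identity & density & $\poly(dk)+k^{O(\log^2k)}$\\
\cite{cks24} & samples & well-conditioned & sampler & $d^{\poly(k)}$\\
\cite{psd26} & samples & well-conditioned & density & $d^{O(\log^2k)}$\\
Theorem~\ref{thm:main} & scores & arbitrary & $O(k)$ Gaussians & $\poly(d)\,2^{\poly\log k}$\\
Theorem~\ref{thm:proper} & scores & arbitrary & $k$ Gaussians & $\poly(d)\,2^{k\poly\log k}$
\end{tabular}
\caption{The two well-conditioned rows assume weights of at least $1/\poly(k)$. The last two rows do not require the target to be a mixture. They omit a polynomial in the number of noise levels and the inverse score error.}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

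\noindent{\bf Diffusion models and mixtures.}
After \cite{lssz24}, nearly dimension-free sampling guarantees were proved for isotropic mixtures \cite{lcw25} and under high-probability Lipschitz conditions \cite{ccdr26}. Carrying a list of rough component estimates from high noise to low noise is an idea of \cite{gkl24}, who track means. We track covariances as well, by a different mechanism. Our conversion of scores to likelihoods uses the variational bound of \cite{swmg15,hja20}, in the spirit of \cite{ckmm25}. Its discretization error is written through the minimum mean square error, as in \cite{abz26}.

\noindent{\bf Greedy mixture approximation.}
Li and Barron \cite{lb99} build a mixture one component at a time, and boosting variational inference \cite{lkgr18,cl19} follows the same plan. These analyses assume that a nonconvex optimization over the next component can be solved. Our outer loop is of this type. The new part is a global algorithm for the inner optimization.

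\noindent{\bf Learning with queries.}
Our theorem is a continuous analogue of learning decision trees with membership queries \cite{km93,gkk08}. Gradients of Gaussian-smoothed labels were used with queries in \cite{dkk24}. Our interpolation between two Gaussians is the semigroup form of Stein's method \cite{b90,g91}. Updating a hypothesis until a test fails to distinguish it from the target is familiar from \cite{ttv09}.

\noindent{\bf Roadmap.}
Section~\ref{sec:smooth} introduces the notation and two key lemmas. Section~\ref{sec:model} describes the diffusion model. Section~\ref{sec:main} states the main results. Section~\ref{sec:tools} lists the known results that we use, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Smoothness and Search over Gaussians}\label{sec:smooth}

{\bf Notations.}
We identify a distribution with its density. Thus $G(x)$ is a density value, $G(A)$ is a probability, and $\E_G r$ is an expectation. A Gaussian is nondegenerate unless we say otherwise. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Euclidean, Frobenius and $L^1(\R^d)$ norms, and $\langle A,A'\rangle=\tr[A^\top A']$ for matrices. For densities, $\TV(p,q)=1-\int\min(p,q)$. A \emph{test} is a measurable function $r:\R^d\to[0,1]$. The constants in $O(\cdot)$, $\lesssim$ and $\poly(\cdot)$ are absolute. Running time counts oracle calls, real arithmetic operations (including $\exp$, $\log$ and square roots), and uniform or Gaussian random draws.

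\noindent{\bf Main properties.}
The first lemma moves a known Gaussian $G$ towards a hidden Gaussian $\Gs$.

\begin{lemma}[One step, informal version of Lemma~\ref{lem:step}]\label{lem:step:informal}
Suppose that $\KL(\Gs\|G)\le B$ and that a test $r$ satisfies $\E_{\Gs}r-\E_Gr\ge\delta$. With $\poly(dB/\delta)$ queries to $r$ we can produce a random Gaussian $G'$ such that, with probability at least $\exp(-\poly(B/\delta))$,
\[
\KL(\Gs\|G')\le\KL(\Gs\|G)-1/\poly(B/\delta).
\]
\end{lemma}

The idea is to run the Ornstein--Uhlenbeck process from $\Gs$ to $G$. Along this path, the expectation of $r$ changes at a rate given by an inner product. One factor is the parameter error of $G$. The other is the gradient and Hessian of the smoothed test, whose rescaled norm is at most one in every dimension. The derivatives at a suitable point therefore correlate with the parameter error, and the KL bound lets us guess such a point.

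\begin{remark}
The hidden Gaussian can be thinner than $G$ by a factor $e^{\Omega(B)}$ in an unknown direction, and $r$ can be discontinuous. Thin directions cost only the number of noise scales to be searched, which is about $B$.
\end{remark}

Only $\poly(B/\delta)$ successful steps are possible, so we can afford to guess all of them if $B$ is polylogarithmic in $k$. To get such a starting point we follow each component down the noise levels. The list of candidates must then be shortened at every level. After shortening, each remaining Gaussian may cover only a tiny piece of a component. The second lemma puts the pieces back together.

\begin{lemma}[Merging, informal version of Lemma~\ref{lem:merge}]\label{lem:merge:informal}
Suppose that the maximum of $e^{O(a)}$ Gaussians exceeds $e^{-a}\Gs$ on a constant fraction of the mass of $\Gs$. Then some $O(a)$ of them have an average whose moment-matched Gaussian $\overline G$ satisfies $\KL(\Gs\|\overline G)\le\poly(a)$.
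\end{lemma}

\section{Diffusion Model and Likelihood Access}\label{sec:model}

\subsection{Background on the forward process}

Let $X\sim\pd$ with $M_2:=\E\|X\|_2^2<\infty$. Fix noise variances $t_j=t_0(1+h)^j$ for $0\le j\le N$, where $t_0,h>0$ and $N\ge1$. Put $\Delta_j=t_j-t_{j-1}$. With independent $Z_j\sim\cN(0,I)$, define
\[
X_0=X+\sqrt{t_0}\,Z_0,\qquad X_j=X_{j-1}+\sqrt{\Delta_j}\,Z_j .
\]
Let $q_j$ be the density of $X_j$. Then $q_0$ is the early-stopped data distribution. The Ornstein--Uhlenbeck process used in \cite{lssz24} becomes this process after multiplication by $e^t$ and a change of time.

\subsection{Definitions for the search}

The search uses the model only through the following interface.

\begin{definition}[Likelihood access]\label{def:access}
Let $h\le1/d$. Likelihood access consists of an evaluator for a function $u_j\ge0$ with $\int u_j\le2$, and a sampler for a density $\wh q_j$, for each $0\le j\le N$. The function $u_N$ must be a known Gaussian.
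\end{definition}

\begin{definition}[Visible Gaussian]\label{def:visible}
Let $\Gs$ be a Gaussian with covariance $\succeq t_0I$, and let $\Gs_{(j)}:=\Gs*\cN(0,(t_j-t_0)I)$. We call $\Gs$ $(a,\gamma)$-visible if
\[
\Gs_{(j)}\big(\{\min(u_j,\wh q_j)\ge e^{-a}\Gs_{(j)}\}\big)\ge\gamma\qquad\text{for all }0\le j\le N .
\]
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Key definitions and assumptions}

\begin{assumption}[Score error]\label{ass:score}
We can evaluate functions $s_1,\dots,s_N:\R^d\to\R^d$, and for a known $\epsilon_0\in(0,1]$,
\[
\sum_{j=1}^N\Delta_j\,\E\|s_j(X_j)-\nabla\log q_j(X_j)\|_2^2\le\epsilon_0^2 .
\]
\end{assumption}

The estimates need not be Lipschitz or gradient fields. They can be arbitrary away from the data.

\begin{condition}[Noise schedule]\label{con:grid}
We have $hd(1+Nh)\le\epsilon_0^2$ and $M_2\le\epsilon_0^2t_N$.
\end{condition}

Condition~\ref{con:grid} can be met with $N=O(d\epsilon_0^{-2}\log^2(2+M_2/(\epsilon_0^2t_0)))$ levels.

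\begin{definition}[Best mixture]\label{def:opt}
Let $\cM_k$ be the set of mixtures of at most $k$ Gaussians with covariances $\succeq t_0I$. Let $\OPT_k:=\inf_{p\in\cM_k}\TV(p,q_0)$.
\end{definition}

The class $\cM_k$ consists of the early-stopped versions of all $k$-mixtures, including degenerate ones. Hence $\OPT_k$ is at most the distance from $\pd$ to any $k$-mixture.

\subsection{Extraction in quasi-polynomial time}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{ass:score} and Condition~\ref{con:grid} hold. Given $k\ge1$ and $\epsilon\in(0,1)$, an algorithm that uses only the score estimates outputs the weights, means and covariances of a mixture $\wh p$ of at most $\lceil400k/\epsilon^2\rceil$ Gaussians. With probability at least $0.9$,
\[
\TV(\wh p,q_0)\le\OPT_k+\epsilon+4\epsilon_0 .
\]
The running time is $\poly(d,N,1/\epsilon_0)\cdot\exp(\poly(\log(2k)/\epsilon))$.
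\end{theorem}

\subsection{Extraction with exactly \texorpdfstring{$k$}{k} components}

\begin{theorem}[Proper extraction]\label{thm:proper}
In the setting of Theorem~\ref{thm:main}, the same guarantee can be achieved by a mixture of at most $k$ Gaussians, in time $\poly(d,N,1/\epsilon_0)\cdot\exp(k\cdot\poly(\log(2k)/\epsilon))$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:together}.

\subsection{Applications}

The first application removes early stopping. The second uses samples and density estimates in place of scores. Their proofs are in Appendix~\ref{app:applications}.

\begin{corollary}[The data distribution itself]\label{cor:data}
In the setting of Theorem~\ref{thm:main}, let $p$ be a $k$-mixture with covariances $\succeq\sigma_{\min}I$, and let $t_0\le\epsilon\sigma_{\min}/\sqrt d$. With probability at least $0.9$, the output of either theorem satisfies
\[
\TV(\wh p,\pd)\le3\,\TV(p,\pd)+2\epsilon+4\epsilon_0 .
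\]
\end{corollary}

The bounds of \cite{lssz24} are governed by $1/\sigma_{\min}$ and the second moment. Here these two quantities enter the running time only through $N$, and thus only through their logarithms.

\begin{corollary}[From improper learning to mixtures]\label{cor:improper}
Let $\xi=\epsilon/(160k)$, $h\le1/d$ and $M_2\le\xi^2t_N$. Suppose that we can sample $\pd$, and evaluate functions $u_j\ge0$ with $\|u_j-q_j\|_1\le\xi$ for $0\le j<N$. Then both theorems hold without score estimates, with error $\OPT_k+\epsilon$ and polynomial factor $\poly(d,N)$.
\end{corollary}

If $\pd$ is a $k$-mixture, then so is every $q_j$, and we can sample $q_j$ by adding noise. A density learner for these mixtures therefore supplies the functions $u_j$, whatever form its evaluable output takes.

\section{Tools From Previous Work}\label{sec:tools}

\begin{fact}[Pinsker and data processing]\label{fac:kl}
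For probability measures $P,Q$ we have $\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$. For every event $A$ we have $P(A)\log(1/Q(A))\le\KL(P\|Q)+\log2$.
\end{fact}

\begin{fact}[Tweedie's formula and the I-MMSE identity \cite{gsv05}]\label{fac:immse}
Let $Y_t=X+\sqrt tZ$, where $Z\sim\cN(0,I)$ is independent of $X$. Let $\mmse(t):=\E\|X-\E[X\mid Y_t]\|_2^2$. The score of $Y_t$ equals $(\E[X\mid Y_t]-Y_t)/t=-\E[Z\mid Y_t]/\sqrt t$. The function $\mmse$ is nondecreasing and at most $dt$. For $t<t'$,
\[
I(X;Y_t)-I(X;Y_{t'})=\frac12\int_{1/t'}^{1/t}\mmse(1/s)\,\d s .
\]
\end{fact}

\begin{fact}[Sub-Gaussian averages, {\cite[Section 2.6]{v18}}]\label{fac:subg}
Let $W$ be the centered average of $n\ge K^2$ independent copies of a variable with sub-Gaussian norm at most $K$. Then $W$ has sub-Gaussian norm $O(K/\sqrt n)$. Consequently $\E|e^W-1|\lesssim K/\sqrt n$.
\end{fact}

\begin{fact}[Consequence of the Eckart--Young theorem]\label{fac:ey}
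The singular values $\sigma_l$ of a matrix $E+F$ satisfy $\sum_l\min(1,\sigma_l^2)\le\|E\|_F^2+\mathrm{rank}(F)$.
\end{fact}

We also use Hoeffding's inequality and Doob's maximal inequality.

\section{Conclusion}\label{sec:conclusion}

An accurate diffusion model contains a near-best Gaussian mixture approximation of its data, in a form that can be read out. At fixed accuracy this takes polynomial time in the dimension and quasi-polynomial time in the number of components, for arbitrary covariances. In this regime, the exponential difficulty of learning a mixture lies entirely in estimating its scores.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.}
\begin{itemize}
\item Sections~\ref{app:limits} and~\ref{app:impacts} cover limitations and societal impacts.
\item Section~\ref{app:prelim} collects two elementary facts.
\item Section~\ref{app:single} searches for a single hidden Gaussian.
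\item Section~\ref{app:follow} follows every visible Gaussian down the noise levels.
\item Section~\ref{app:k} builds the mixture.
\item Section~\ref{app:likelihood} obtains likelihood access from scores.
\item Sections~\ref{app:together} and~\ref{app:applications} prove the results of Section~\ref{sec:main}.
\end{itemize}

\section{Limitations}\label{app:limits}

The running time is exponential in a power of $1/\epsilon$, and the polynomials in the exponent have large degree. The algorithm is not practical as it stands. We do not know whether polynomial dependence on $k$ is possible. We count real operations and do not analyze rounding. The guarantee concerns the density, since parameters are not stably identifiable without separation. We take the trained model as given.

\section{Societal Impacts}\label{app:impacts}

An explicit mixture is easier to inspect than a score network. The result also shows that score queries can reveal structure that is hard to find from generated samples. This may matter to those who offer such queries to the public.

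\section{Preliminary}\label{app:prelim}

Let $f(\lambda):=\lambda-1-\log\lambda$. Recall that
\begin{equation}\label{eq:kl}
2\,\KL(\cN(\mu,\Sigma)\|\cN(\mu',\Sigma'))=(\mu-\mu')^\top\Sigma'^{-1}(\mu-\mu')+\sum_lf(\lambda_l),
\end{equation}
where the $\lambda_l$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. Also $f(\lambda)\le(\lambda-1)^2$ for $\lambda\ge1/2$.

\begin{fact}[Parameters in a KL ball]\label{fac:ball}
Let $B\ge1$ and $\KL(\cN(\mu,\Sigma)\|\cN(0,I))\le B$. Then $\|\mu\|_2^2\le2B$, $\|\Sigma-I\|_F\le5B$ and $\Sigma\succeq e^{-3B}I$.
\end{fact}
\begin{proof}
By Eq.~\eqref{eq:kl}, $\|\mu\|_2^2+\sum_lf(\lambda_l)\le2B$. The bounds $f(\lambda)\ge-1-\log\lambda$ and $f(\lambda)\ge\lambda/2-1$ place every eigenvalue in $[e^{-3B},6B]$. Finally $f(\lambda)\ge(\lambda-1)^2/(2\max(1,\lambda))$, so $\|\Sigma-I\|_F^2\le24B^2$.
\end{proof}

\begin{fact}[Dimension-free smoothness]\label{fac:smooth}
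Let $r$ be a test, $\sigma>0$, $Z\sim\cN(0,I)$ and $r_\sigma(y):=\E r(y+\sigma Z)$. Then
\[
\sigma\nabla r_\sigma(y)=\E[r(y+\sigma Z)Z],\qquad\sigma^2\nabla^2r_\sigma(y)=\E[r(y+\sigma Z)(ZZ^\top-I)],
\]
and $\|\sigma\nabla r_\sigma(y)\|_2^2+\|\sigma^2\nabla^2r_\sigma(y)\|_F^2\le1/2$ for every $y$.
\end{fact}
\begin{proof}
Differentiating the Gaussian kernel gives the identities. The functions $Z_i$, $(Z_i^2-1)/\sqrt2$ and $Z_iZ_l$ for $i<l$ are centered and orthonormal. Bessel's inequality gives
\[
\|\sigma\nabla r_\sigma(y)\|_2^2+\tfrac12\|\sigma^2\nabla^2r_\sigma(y)\|_F^2\le\mathrm{Var}[r(y+\sigma Z)]\le\tfrac14 .\qedhere
\]
\end{proof}

\section{Single Gaussian Case}\label{app:single}

Throughout this section $B\ge1$, $\delta\in(0,1]$, and
\[
S:=2B+\log(5/\delta),\qquad\zeta:=\delta/(4S),\qquad\eta:=\zeta/(200B).
\]
Note that $1/\zeta\le\poly(B/\delta)$.

\subsection{Interpolation along the diffusion}

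For $s\ge0$ write $\rho=\tanh s$ and $\sigma=\sqrt{1-\rho^2}$. Given a test $r$, define
\[
b(s,x):=\sigma^2\nabla r_\sigma(\rho x),\qquad H(s,x):=\rho\sigma^2\nabla^2r_\sigma(\rho x).
\]
By Fact~\ref{fac:smooth}, $\|b\|_2^2+\|H\|_F^2\le1/2$.

\begin{lemma}\label{lem:interp}
Suppose that
\begin{itemize}
\item $G=\cN(0,I)$ and $\Gs=\cN(\mu,\Sigma)$ satisfy $\KL(\Gs\|G)\le B$;
\item $r$ is a test with $\E_{\Gs}r-\E_Gr\ge\delta$.
\end{itemize}
Let $W(s,x):=\langle\mu,b(s,x)\rangle+\langle\Sigma-I,H(s,x)\rangle$. If $s$ is uniform on $[0,S]$ and $x\sim G$ is independent of $s$, then
\[
\Pr[W(s,x)\ge\zeta]\ge\exp(-8B^2/\zeta).
\]
\end{lemma}
\begin{proof}
Let $n_\rho:=\cN(\rho\mu,I+\rho^2(\Sigma-I))$. This is the law of $\rho x+\sigma Z$ for $x\sim\Gs$, and $n_0=G$. Differentiating a Gaussian density in its parameters gives $\partial_\rho n_\rho=-\langle\mu,\nabla n_\rho\rangle+\rho\langle\Sigma-I,\nabla^2n_\rho\rangle$. Hence
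\begin{align*}
\frac{\d}{\d s}\E_{n_\rho}r
&=\sigma^2\int r\,\big(-\langle\mu,\nabla n_\rho\rangle+\rho\langle\Sigma-I,\nabla^2n_\rho\rangle\big)\\
&=\sigma^2\,\E_{x\sim\Gs}\big[\langle\mu,\nabla r_\sigma(\rho x)\rangle+\rho\langle\Sigma-I,\nabla^2r_\sigma(\rho x)\rangle\big]\\
&=\E_{x\sim\Gs}W(s,x).
\end{align*}
The first step uses $\d\rho/\d s=\sigma^2$. The second writes $n_\rho$ as the average of $\cN(\rho x,\sigma^2I)$ and differentiates this kernel. The third is the definition of $W$.

We next bound the distance from $n_\rho$ to $\Gs$ at $s=S$. There $1-\rho\le\sigma^2\le4e^{-2S}=4\delta^2e^{-4B}/25$. The covariance of $n_\rho$ relative to $\Sigma$ has eigenvalues $1+\sigma^2(1-\lambda_l)/\lambda_l$, where the $\lambda_l$ are the eigenvalues of $\Sigma$. By Fact~\ref{fac:ball}, their deviations from $1$ have Euclidean norm at most $5B\sigma^2e^{3B}\le1/2$. Eq.~\eqref{eq:kl} gives
\[
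2\,\KL(n_\rho\|\Gs)\le\sigma^4(2Be^{3B}+25B^2e^{6B})\le27\sigma^4B^2e^{6B}.
\]
Pinsker's inequality yields $\TV(n_\rho,\Gs)\le3\sigma^2Be^{3B}\le\delta/2$.

Integrating over $[0,S]$ shows that $W$ has mean at least $\delta/(2S)=2\zeta$ when $s$ is uniform and $x\sim\Gs$. By Cauchy--Schwarz, $W\le\sqrt{(2B+25B^2)/2}\le4B$. So $\{W\ge\zeta\}$ has probability at least $\zeta/(4B)$ under this law. The KL divergence from this law to the one with $x\sim G$ is at most $B$. Fact~\ref{fac:kl} finishes the proof.
\end{proof}

\subsection{One step}

\begin{definition}\label{def:step}
The procedure $\mathsf{Step}(G,r,B,\delta)$ works in affine coordinates in which $G=\cN(0,I)$.
\begin{enumerate}
\item Draw $s$ uniformly from $[0,S]$ and draw $x\sim G$.
\item Estimate $(b(s,x),H(s,x))$ by the formulas of Fact~\ref{fac:smooth}, using $n=\lceil900d^2B^2/\zeta^2\rceil$ draws of $Z$. Project the estimate onto the unit ball $\{\|b\|_2^2+\|H\|_F^2\le1\}$, and call the result $(\wh b,\wh H)$.
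\item Draw $z\sim\cN(0,I)$. Set $c=\wh b+\sqrt{2B}\,\wh Hz$ and $Q(y)=\langle c,y\rangle+y^\top\wh Hy-\tr[\wh H]$.
\item Return $G'\propto Ge^{\eta Q}$, which is $\cN(\eta(I-2\eta\wh H)^{-1}c,(I-2\eta\wh H)^{-1})$.
\end{enumerate}
\end{definition}

\begin{lemma}[Formal version of Lemma~\ref{lem:step:informal}]\label{lem:step}
Let $G,\Gs$ be Gaussians with $\KL(\Gs\|G)\le B$, and let $r$ be a test with $\E_{\Gs}r-\E_Gr\ge\delta$. With probability at least $\pi_0:=\frac1{24}\exp(-8B^2/\zeta)$, the output $G'$ of $\mathsf{Step}(G,r,B,\delta)$ satisfies
\[
\KL(\Gs\|G')\le\KL(\Gs\|G)-\frac{\zeta^2}{1000B}.
\]
\end{lemma}
\begin{proof}
The statement is affine invariant, so let $G=\cN(0,I)$ and $\Gs=\cN(\mu,\Sigma)$. We condition on three events in turn.

First, $W(s,x)\ge\zeta$, with the probability given by Lemma~\ref{lem:interp}.

Second, the estimate has mean squared error at most $(d^2+2d)/n$, and projection does not increase the error. By Markov's inequality, the error is at most $\zeta/(12B)$ with probability at least $1/2$. Since $\|\mu\|_2^2+\|\Sigma-I\|_F^2\le27B^2$, we then have
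\[
\langle\mu,\wh b\rangle+\langle\Sigma-I,\wh H\rangle\ge\zeta/2 .
\]

Third, $\langle\mu,\wh Hz\rangle\ge\|\wh H\mu\|_2$ with probability at least $0.15$, while $\|\wh Hz\|_2>4$ with probability at most $1/16$. So the former holds and the latter fails with probability at least $1/12$.

On these events $\|c\|_2\le7\sqrt B$. Using $\|\mu\|_2\le\sqrt{2B}$,
\[
\E_{\Gs}Q=\langle\mu,\wh b\rangle+\langle\Sigma-I,\wh H\rangle+\sqrt{2B}\langle\mu,\wh Hz\rangle+\mu^\top\wh H\mu\ge\zeta/2 .
\]
Since $2\eta\|\wh H\|_F\le1/2$, we also have
\[
\log\E_Ge^{\eta Q}=-\tfrac12\log\det(I-2\eta\wh H)-\eta\tr[\wh H]+\tfrac{\eta^2}2c^\top(I-2\eta\wh H)^{-1}c\le2\eta^2+49B\eta^2 .
\]
Therefore
\[
\KL(\Gs\|G')-\KL(\Gs\|G)=-\eta\E_{\Gs}Q+\log\E_Ge^{\eta Q}\le-\frac{\eta\zeta}2+51B\eta^2\le-\frac{\zeta^2}{1000B}.\qedhere
\]
\end{proof}

\subsection{The search}

The test is allowed to depend on the current Gaussian. This is what lets us optimize nonlinear objectives later.

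\begin{lemma}[Search]\label{lem:search}
Suppose that we are given
\begin{itemize}
\item a Gaussian $G_0$ and a failure probability $\beta\in(0,1/2)$;
\item a rule that assigns to each Gaussian $G$ a test $r_G$ that we can evaluate.
\end{itemize}
In time $\poly(d)\exp(\poly(B/\delta))\log(1/\beta)$ we can output a nonempty list of Gaussians with the following property. For each fixed Gaussian $\Gs$ with $\KL(\Gs\|G_0)\le B$, with probability at least $1-\beta$ the list contains a $G$ with
\[
\E_{\Gs}r_G-\E_Gr_G<\delta .
\]
\end{lemma}
\begin{proof}
Let $J=\lfloor1000B^2/\zeta^2\rfloor+1$. Run $G_{i+1}=\mathsf{Step}(G_i,r_{G_i},B,\delta)$ for $J$ steps and record all iterates. Call an iterate good if it satisfies the displayed inequality. Call a step successful if it achieves the decrease in Lemma~\ref{lem:step}.

Suppose that all steps so far were successful and that no iterate so far is good. Then Lemma~\ref{lem:step} applies, and the next step succeeds with conditional probability at least $\pi_0$. But $J$ successful steps would make the KL divergence negative. So the run contains a good iterate with probability at least $\pi_0^J$. Output the iterates of $\lceil\pi_0^{-J}\log(1/\beta)\rceil$ independent runs.
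\end{proof}

\section{Following Gaussians Along the Diffusion}\label{app:follow}

\subsection{Merging}

For Gaussians $G_l=\cN(\mu_l,\Sigma_l)$ with $l\in[m]$, define their \emph{merge} as $\overline G=\cN(\overline\mu,\overline\Sigma)$, where
\[
\overline\mu=\frac1m\sum_l\mu_l,\qquad\overline\Sigma=\frac1m\sum_l\big(\Sigma_l+(\mu_l-\overline\mu)(\mu_l-\overline\mu)^\top\big).
\]

\begin{lemma}[Formal version of Lemma~\ref{lem:merge:informal}]\label{lem:merge}
There is an absolute constant $C_1$ with the following property. Suppose that
\begin{itemize}
\item $\cS$ is a set of $n\ge1$ Gaussians, $\gamma\in(0,1]$ and $a\ge\log(4n/\gamma)$;
\item $\Gs$ is a Gaussian with $\Gs(\{\max_{G\in\cS}G\ge e^{-a}\Gs\})\ge\gamma$.
\end{itemize}
Then some $m\le C_1a$ members of $\cS$, with repetition allowed, have a merge with $\KL(\Gs\|\overline G)\le C_1a^6/\gamma^2$.
\end{lemma}
\begin{proof}
By affine invariance let $\Gs=\cN(0,I)$. Note that $a>1$.

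{\bf Part 1: bounds on the relevant Gaussians.}
Let $D_G=\{G\ge e^{-a}\Gs\}$. Discard every $G$ with $\Gs(D_G)<\gamma/(4n)$. The remaining sets $D_G$ cover $\Gs$-mass at least $3\gamma/4$. Each remaining $G=\cN(\mu,\Sigma)$ has $\int\sqrt{G\Gs}\ge e^{-a/2}\Gs(D_G)\ge e^{-2a}$. With $\lambda_l$ the eigenvalues of $\Sigma$, this reads
\[
\frac14\mu^\top(I+\Sigma)^{-1}\mu+\frac12\sum_l\log\frac{1+\lambda_l}{2\sqrt{\lambda_l}}\le2a .
\]
All terms on the left are nonnegative. We deduce:
\begin{itemize}
\item[(i)] $\mu^\top(I+\Sigma)^{-1}\mu\le8a$;
\item[(ii)] $O(a)$ eigenvalues lie outside $[1/2,2]$, and the others satisfy $\sum(\lambda_l-1)^2=O(a)$;
\item[(iii)] all eigenvalues, and hence also $\|\mu\|_2^2$, are at most $e^{O(a)}$.
\end{itemize}
Let $G^\circ=\cN(\mu^\circ,\Sigma^\circ)$ be the density proportional to $\sqrt{G\Gs}$. Then $\mu^\circ=(I+\Sigma)^{-1}\mu$ and $\Sigma^\circ=2\Sigma(I+\Sigma)^{-1}$. By (i) and Cauchy--Schwarz, for every vector $v$,
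\begin{equation}\label{eq:circ}
\Sigma^\circ\preceq2I,\quad\Sigma^\circ\preceq2\Sigma,\quad\|\mu^\circ\|_2^2\le8a,\quad\langle v,\mu-\mu^\circ\rangle^2\le8a\,v^\top\Sigma v .
\end{equation}
Also $G^\circ\ge\sqrt{G\Gs}\ge e^{-a/2}\Gs$ on $D_G$.

{\bf Part 2: choice of the Gaussians.}
Fix a remaining $G_1$. Let $V$ be the span of the eigenvectors of $\Sigma_1$ with eigenvalue below $1/2$. By (ii), $d_V:=\dim V=O(a)$. For each remaining $G$ put
\[
M_G(x):=\max_{y\in V\setminus\{0\}}\frac{\langle y,x-\mu^\circ\rangle^2}{y^\top\Sigma^\circ y},
\]
with $M_G=0$ if $d_V=0$. Under $G^\circ$ this is chi-squared with $d_V$ degrees of freedom. So $F_G:=2^{-d_V/2}e^{M_G/4}G^\circ$ is a probability density. By Markov's inequality, $\Gs(\{F_G>e^a\Gs\})\le e^{-a}\le\gamma/(4n)$. Thus the set
\[
U:=\bigcup_G\big(D_G\cap\{F_G\le e^a\Gs\}\big)
\]
has $\Gs(U)\ge\gamma/2$. Each $x\in U$ has a witness $G$ with $e^{M_G(x)/4}\le2^{d_V/2}e^{3a/2}$, that is, $M_G(x)=O(a)$.

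Let $\Pi$ be the orthogonal projection onto $V$. The vectors $(\Pi x,1)$ with $x\in U$ form a bounded set, by the bound on $M_G$. They span $V\times\R$, since $U$ has positive measure. Put $m=d_V+2$. Choose $x_2,\dots,x_m\in U$ so that the absolute determinant of their vectors is at least half its supremum. This is a barycentric spanner \cite{ak08}: by Cramer's rule, every $(\Pi x,1)$ with $x\in U$ is a combination of the chosen vectors with coefficients in $[-2,2]$. Let $G_2,\dots,G_m$ be witnesses of $x_2,\dots,x_m$. Let $\overline G$ be the merge of $G_1,\dots,G_m$.

{\bf Part 3: the merge has no thin direction.}
Let $v$ be a unit vector and let $s=(m\,v^\top\overline\Sigma v)^{1/2}$. Then $v^\top\Sigma_lv\le s^2$ and $|\langle v,\mu_l-\overline\mu\rangle|\le s$ for all $l$. Write $v=y+w$ with $y\in V$ and $w\perp V$. The definition of $V$ gives $\|w\|_2^2\le2v^\top\Sigma_1v\le2s^2$.

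Suppose that $s\le1/4$, so that $\|y\|_2\ge1/2$. By Eq.~\eqref{eq:circ} and the triangle inequality, $(y^\top\Sigma_l^\circ y)^{1/2}\le4s$. For $2\le l\le m$,
\begin{align*}
|\langle y,x_l\rangle-\langle v,\overline\mu\rangle|
&\le|\langle y,x_l-\mu_l^\circ\rangle|+|\langle w,\mu_l^\circ\rangle|+|\langle v,\mu_l^\circ-\mu_l\rangle|+|\langle v,\mu_l-\overline\mu\rangle|\\
&\lesssim\sqrt a\,s .
\end{align*}
The second step uses $M_{G_l}(x_l)=O(a)$ for the first term, and Eq.~\eqref{eq:circ} for the next two.

The expression $\langle y,x\rangle-\langle v,\overline\mu\rangle$ is linear in $(\Pi x,1)$. Its absolute value is therefore $O(a^{3/2}s)$ on all of $U$. So $U$ lies in a slab of standard Gaussian measure $O(a^{3/2}s)$, which forces $s\gtrsim\gamma/a^{3/2}$. The same bound is trivial when $s>1/4$. Hence $\overline\Sigma\succeq\theta I$ with $\theta=c_1\gamma^2/a^4$, for an absolute constant $c_1>0$. We take $c_1$ small enough that $\theta\le1/m$.

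{\bf Part 4: the KL divergence.}
By (ii), $\overline\Sigma-I=E+F$ with $\|E\|_F^2=O(a)$ and $\mathrm{rank}(F)=O(a^2)$. By Fact~\ref{fac:ey}, the eigenvalues $\overline\lambda_l$ of $\overline\Sigma$ satisfy $\sum_l\min(1,(\overline\lambda_l-1)^2)=O(a^2)$. By (iii) and Part 3 they lie in $[\theta,e^{O(a)}]$. On this interval $f(1/\lambda)\lesssim\theta^{-1}\min(1,(\lambda-1)^2)$. So $\sum_lf(1/\overline\lambda_l)\lesssim a^2/\theta$.

Finally, $\overline\Sigma\succeq\theta I$ and $\overline\Sigma\succeq\Sigma_l/m$ give $\overline\Sigma\succeq\frac\theta2(I+\Sigma_l)$. By (i), $\mu_l^\top\overline\Sigma^{-1}\mu_l\le16a/\theta$ for each $l$. By convexity the same bound holds for $\overline\mu$. Eq.~\eqref{eq:kl} now gives $\KL(\Gs\|\overline G)\lesssim a^2/\theta\lesssim a^6/\gamma^2$.
\end{proof}

\subsection{A list of starting points}

\begin{lemma}\label{lem:cover}
Suppose that we have likelihood access, and let $a\ge1$, $\gamma\in(0,1]$ and $\beta\in(0,1/2)$. There is a known $B\le\poly(2a/\gamma)$ for which the following holds. In time $\poly(d,N,\log(1/\beta))\exp(\poly(2a/\gamma))$ we can output a nonempty list $\cL$ of at most $\exp(\poly(2a/\gamma))$ Gaussians. For each fixed $(a,\gamma)$-visible $\Gs$, with probability at least $1-\beta$ some $G\in\cL$ has $\KL(\Gs\|G)\le B$.
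\end{lemma}
\begin{proof}
Put
\[
\tau=\gamma e^{-a}/16,\qquad a'=a+2\log(16/\gamma),\qquad B=16C_1a'^6/\gamma^2+1 .
\]
For $j=N,\dots,0$ we build a nonempty set $\cS_j$ of at most $1/\tau$ Gaussians, aiming for the invariant
\begin{equation}\label{eq:inv}
\Gs_{(j)}\big(\{\max_{G\in\cS_j}G\ge e^{-a'}\Gs_{(j)}\}\big)\ge\gamma/4 .
\end{equation}
Let $\cL_j$ consist of all merges of at most $C_1a'$ members of $\cS_j$. It has size $\exp(O(a'^2))$. Since $a'=\log(16/(\tau\gamma))$, Lemma~\ref{lem:merge} applies with parameters $(a',\gamma/4)$. So Eq.~\eqref{eq:inv} implies that some $G\in\cL_j$ has $\KL(\Gs_{(j)}\|G)\le B-1$. The output is $\cL=\cL_0$.

Start with $\cS_N=\{u_N\}$, which satisfies Eq.~\eqref{eq:inv} by visibility. Now assume the invariant at level $j+1$. We obtain it at level $j$ in three parts.

{\bf Part 1: lowering the noise.}
The Gaussians $\Gs_{(j)}$ and $\Gs_{(j+1)}$ have the same mean. Their covariances are $\Sigma'+t_jI$ and $\Sigma'+t_{j+1}I$ for some $\Sigma'\succeq0$. Passing from level $j+1$ to level $j$ lowers the expectation of $-\log G$ for every Gaussian $G$. It lowers the entropy by at most $\frac d2\log(1+h)\le1$. So some $G\in\cL_{j+1}$ has $\KL(\Gs_{(j)}\|G)\le B$.

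{\bf Part 2: searching.}
Let $E_G=\{u_j<8G/\gamma\}$, and let $r_G$ be the indicator of its complement. Since $\int u_j\le2$, we have $\E_Gr_G\le\gamma/4$. Run Lemma~\ref{lem:search} from every member of $\cL_{j+1}$, with this rule, $\delta=\gamma/4$ and failure probability $\beta/(2N)$. Unless the search fails, the combined list contains a $G^\dagger$ with $\Gs_{(j)}(E_{G^\dagger})\ge1-\gamma/2$. Let $A=\{\min(u_j,\wh q_j)\ge e^{-a}\Gs_{(j)}\}$. By visibility, $\Gs_{(j)}(A\cap E_{G^\dagger})\ge\gamma/2$.

{\bf Part 3: shortening the list.}
Scan the combined list once. Let $U$ be the union of the sets $E_G$ over the Gaussians kept so far. For the next $G$, estimate $\wh q_j(E_G\setminus U)$ from fresh samples, and keep $G$ if the estimate is at least $2\tau$. By Hoeffding's inequality, within the time bound all estimates are accurate to $\tau$ with probability at least $1-\beta/(2N)$. Let $\cS_j$ be the kept set. If it is empty or larger than $1/\tau$, replace it by $\{u_N\}$.

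Suppose that the estimates are accurate. Each kept Gaussian adds at least $\tau$ to $\wh q_j(U)$, so at most $1/\tau$ are kept. At the end $\wh q_j(E_{G^\dagger}\setminus U)\le3\tau$. On $A$ we have $\Gs_{(j)}\le e^a\wh q_j$, so
\[
\Gs_{(j)}(A\cap U)\ge\gamma/2-3\tau e^a\ge\gamma/4 .
\]
On $A\cap U$, some kept $G$ satisfies $G>\gamma u_j/8\ge e^{-a'}\Gs_{(j)}$. This proves Eq.~\eqref{eq:inv} at level $j$.

A union bound over the $N$ levels gives the failure probability. The size bounds on $\cS_j$ and $\cL_j$ do not depend on $j$, which gives the running time.
\end{proof}

\section{A General Version for \texorpdfstring{$k$}{k} Gaussians}\label{app:k}

\subsection{Definitions}

\begin{condition}\label{con:list}
We are given $k$, $\epsilon\in(0,1)$, $B\ge1$, and the following.
\begin{itemize}
\item An evaluator for a function $u\ge0$ with $\int u\le2$.
\item A nonempty list $\cL$ of Gaussians.
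\end{itemize}
An unknown function $p^\star=\sum_{i\in\mathcal I}\alpha_i\Gs_i$ has $|\mathcal I|\le k$, $\alpha_i>0$ and $\sum_i\alpha_i\le1$. Each $\Gs_i$ is a Gaussian with $\KL(\Gs_i\|G)\le B$ for some $G\in\cL$.
\end{condition}

\subsection{Adding one component at a time}

\begin{lemma}\label{lem:greedy}
Under Condition~\ref{con:list}, in time $\poly(d,k,|\cL|)\exp(\poly(B/\epsilon))$ we can output a mixture $\wh p$ of $\lceil4k/\epsilon^2\rceil$ Gaussians such that, with probability at least $0.99$,
\[
\int\min(\wh p,u)\ge\int\min(p^\star,u)-5\epsilon .
\]
\end{lemma}
\begin{proof}
Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(s)=\min(1,(1-s)_+/\epsilon)$. For $g\ge0$ put $\Phi(g)=\int u\,\phi(g/u)$. Every integrand or test that involves division by $u$ is set to zero where $u=0$. The functional $\Phi$ is nondecreasing and concave, and it depends on $g$ only through $\min(g,u)$. Since $\min(s,1)-\epsilon/2\le\phi(s)\le\min(s,1)$,
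\begin{equation}\label{eq:phi}
\int\min(g,u)-\epsilon\le\Phi(g)\le\int\min(g,u).
\end{equation}
Start from $g_0=0$. In round $n$ put $w=2/(n+1)$ and $g=g_{n-1}$. We will choose a Gaussian $G_n$ and set $g_n=(1-w)g+wG_n$. Since $w=1$ in the first round, each $g_n$ with $n\ge1$ is a probability density.

{\bf Part 1: choosing $G_n$.}
Define
\[
\Psi(G):=\frac{\Phi((1-w)g+wG)-\Phi((1-w)g)}w,\qquad r_G:=\phi'\Big(\frac{(1-w)g+wG}u\Big).
\]
Then $r_G$ is a test, and concavity gives
\[
\Psi(\Gs_i)\le\Psi(G)+\E_{\Gs_i}r_G-\E_Gr_G .
\]
Run Lemma~\ref{lem:search} from every member of $\cL$, with this rule and $\delta=\epsilon$. Unless a search fails, for each $i$ the combined list has a $G$ with $\Psi(G)\ge\Psi(\Gs_i)-\epsilon$.

Because $0\le\phi'\le1$, the integrand of $\Psi(G)$ lies between $0$ and $G$. So $\Psi(G)$ is the expectation under $G$ of a test that we can evaluate. Estimate it to accuracy $\epsilon$ for every $G$ in the list, and let $G_n$ maximize the estimate. Failure probabilities enter the time only logarithmically, so we can make their total over all rounds at most $0.01$. Outside this failure event,
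\begin{equation}\label{eq:best}
\Phi(g_n)\ge\Phi((1-w)g+w\Gs_i)-3w\epsilon\quad\text{for all }i\in\mathcal I .
\end{equation}
Also $\Phi(g_n)\ge\Phi((1-w)g)$.

{\bf Part 2: progress in one round.}
Let $F$ be a random function that equals $\min(\Gs_i,u/\alpha_i)$ with probability $\alpha_i$, and equals $0$ with the remaining probability. Then $\min(\E F,u)=\min(p^\star,u)$, so $\Phi(\E F)=\Phi(p^\star)$. Moreover $\E\int F^2/u\le\sum_i\int\Gs_i\le k$. Let $\tilde g=\min(g,u)$, so that $\int\tilde g^2/u\le1$. We have
\begin{align*}
\Phi(g_n)+3w\epsilon
&\ge\E\,\Phi(\tilde g+w(F-\tilde g))\\
&\ge\Phi(\tilde g)+w\int\phi'(\tilde g/u)(\E F-\tilde g)-\frac{w^2}{2\epsilon}\E\int\frac{(F-\tilde g)^2}u\\
&\ge\Phi(g)+w(\Phi(p^\star)-\Phi(g))-w^2k/\epsilon .
\end{align*}
The first step uses Eq.~\eqref{eq:best} and monotonicity. The second uses that $\phi'$ is $(1/\epsilon)$-Lipschitz. The third uses concavity and $(F-\tilde g)^2\le F^2+\tilde g^2$.

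{\bf Part 3: the recursion.}
Let $e_n=\Phi(p^\star)-\Phi(g_n)-3\epsilon$. Part 2 gives
\[
e_n\le\frac{n-1}{n+1}e_{n-1}+\frac{4k}{\epsilon(n+1)^2}.
\]
By induction $e_n\le4k/(\epsilon(n+1))$ for $n\ge1$. At $n=\lceil4k/\epsilon^2\rceil$ we get $\Phi(g_n)\ge\Phi(p^\star)-4\epsilon$. Output $\wh p=g_n$ and apply Eq.~\eqref{eq:phi}.
\end{proof}

\subsection{Moving all components together}

\begin{lemma}\label{lem:proper}
Under Condition~\ref{con:list}, the guarantee of Lemma~\ref{lem:greedy} can be achieved by a mixture of at most $k$ Gaussians, in time $\poly(d)\,|\cL|^{O(k)}\exp(k\cdot\poly(B\log(2k)/\epsilon))$.
\end{lemma}
\begin{proof}
Regard $\mathcal I$ as a subset of $[k]$. Enumerate all tuples $(G_1,\dots,G_k)\in\cL^k$, and all vectors $(\wh\alpha_i)$ of nonnegative multiples of $\epsilon/k$ with sum at most one. Call a choice correct if $\wh\alpha_i=0$ for $i\notin\mathcal I$, and if for $i\in\mathcal I$ we have $\KL(\Gs_i\|G_i)\le B$ and $\wh\alpha_i$ is $\alpha_i$ rounded down. A correct choice exists.

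Take $J$ and $\pi_0$ from Section~\ref{app:single} with $\delta=\epsilon$. From each choice, run the following walk for $kJ$ steps. Let $g=\sum_i\wh\alpha_iG_i$ and let $r$ be the indicator of $\{g<u\}$. Record $g$, pick $i\in[k]$ uniformly, and replace $G_i$ by $\mathsf{Step}(G_i,r,B,\epsilon)$.

Consider a correct choice. Call a state good if $\E_{\Gs_i}r-\E_{G_i}r<\epsilon$ for all $i\in\mathcal I$. Rounding the weights loses mass at most $\epsilon$, and $\min(\cdot,u)$ is concave. So a good state satisfies
\[
\int\min(p^\star,u)-\epsilon\le\int\min(g,u)+\sum_{i\in\mathcal I}\wh\alpha_i(\E_{\Gs_i}r-\E_{G_i}r)\le\int\min(g,u)+\epsilon .
\]
From a state that is not good, with probability at least $\pi_0/k$ the walk picks a violating index and makes a successful step. Each index allows fewer than $J$ successful steps. As in Lemma~\ref{lem:search}, the walk visits a good state with probability at least $(\pi_0/k)^{kJ}$. Repeat it $\lceil6(k/\pi_0)^{kJ}\rceil$ times.

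Turn each recorded $g$ into a density by giving the missing weight to its first component. This does not decrease $\int\min(g,u)$, which now equals $\E_g\min(1,u/g)$. Estimate all these values to accuracy $\epsilon$, with total failure probability at most $0.005$, and output the best candidate. The total loss is at most $4\epsilon$.
\end{proof}

\section{From Scores to Likelihoods}\label{app:likelihood}

In this section Assumption~\ref{ass:score} and Condition~\ref{con:grid} hold. In particular $h\le1/d$.

\subsection{The reverse chain}

Let $\Lambda=d\sqrt N/\epsilon_0$, and let $\bar s_j(x)$ be the projection of $s_j(x)$ onto the centered ball of radius $\Lambda/\sqrt{t_j}$. Let $P$ be the law of $(X_0,\dots,X_N)$. Let $\wh P$ be the law of the reverse chain
\[
X_N\sim\cN(0,t_NI),\qquad X_{j-1}\mid X_j\sim\cN\Big(X_j+\Delta_j\bar s_j(X_j),\frac{\Delta_j}{1+h}I\Big).
\]
We take $\wh q_j$ to be the density of $X_j$ under $\wh P$. It can be sampled with at most $N$ score calls.

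\begin{lemma}\label{lem:path}
We have $\KL(P\|\wh P)\le5\epsilon_0^2$.
\end{lemma}
\begin{proof}
By Fact~\ref{fac:immse} and Jensen's inequality, $\E\|\nabla\log q_j(X_j)\|_2^4\le3d^2/t_j^2$. Since $(y-R)_+\le y^2/(4R)$, projecting the true score changes it by at most $\epsilon_0^2/(Nt_j)$ in mean square. Projection is $1$-Lipschitz. So $e_j^2:=\E\|\bar s_j(X_j)-\nabla\log q_j(X_j)\|_2^2$ satisfies $\sum_j\Delta_je_j^2\le4\epsilon_0^2$.

Given $(X,X_j)$, the vector $X_{j-1}$ is Gaussian with mean $X_j+\Delta_j(X-X_j)/t_j$ and covariance $\frac{\Delta_j}{1+h}I$. Let $K_j$ be the expected KL divergence between the two reverse kernels at step $j$. Then
\begin{align*}
K_j&=\frac{(1+h)\Delta_j}2\,\E\Big\|\frac{X-X_j}{t_j}-\bar s_j(X_j)\Big\|_2^2-I(X;X_{j-1}\mid X_j)\\
&=\frac{(1+h)\Delta_j}2e_j^2+\frac h{2t_j}\mmse(t_j)-\big(I(X;X_{j-1})-I(X;X_j)\big)\\
&\le\Delta_je_j^2+\frac h{2t_j}\big(\mmse(t_j)-\mmse(t_{j-1})\big).
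\end{align*}
The first step inserts the kernel conditioned on $X$. The second uses Tweedie's formula and the Markov property. The third uses the I-MMSE identity, monotonicity, and $1/t_{j-1}-1/t_j=h/t_j$.

Summation by parts and $\mmse(t)\le dt$ bound the sum of the last terms by $hd(1+Nh)/2\le\epsilon_0^2/2$. By convexity, $\KL(q_N\|\cN(0,t_NI))\le M_2/(2t_N)\le\epsilon_0^2/2$. The chain rule finishes the proof.
\end{proof}

\subsection{The variational densities}

Write $X_{j:N}=(X_j,\dots,X_N)$. Let $R_j$ be the log density ratio of $X_{j:N}$ under $P$ and $\wh P$, and let $R^*=\max_j(R_j)_+$. Define $v_j$ by
\[
\log v_j(x):=\E_P\Big[\log\frac{\wh P(X_{j:N})}{P(X_{j+1:N}\mid X_j)}\,\Big|\,X_j=x\Big]=\log q_j(x)-\E_P[R_j\mid X_j=x].
\]

\begin{lemma}\label{lem:elbo}
The following statements hold.
\begin{itemize}
\item Part 1: $v_j\le\wh q_j$ for all $j$, and $\|v_0-q_0\|_1\le4\epsilon_0$.
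\item Part 2: $\E_PR^*\le14$.
\item Part 3: For $\xi\in(0,1)$ we can construct functions $u_j\ge0$ with $u_N=\cN(0,t_NI)$. Construction and evaluation take time $\poly(d,N,1/\epsilon_0,1/\xi)$. With probability at least $0.99$, $\|u_j-v_j\|_1\le\xi$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Jensen's inequality gives $v_j\le\wh q_j$. Also $\int q_0\log(q_0/v_0)=\KL(P\|\wh P)\le5\epsilon_0^2$. Place the missing mass of $v_0$ on an extra point and apply Pinsker's inequality. This gives $\|v_0-q_0\|_1\le\sqrt{10}\,\epsilon_0$.

{\bf Proof of Part 2.}
This is a maximal inequality in the style of \cite{b85}. As $j$ decreases, $e^{R_j}$ is a martingale of mean one under $\wh P$. So $\wh P(R^*>y)\le e^{-y}$ for $y>0$. Splitting according to the value of $R_0$,
\[
P(R^*>y)\le P(R_0>y/2)+e^{y/2}\wh P(R^*>y)\le P(R_0>y/2)+e^{-y/2}.
\]
Moreover $\E_P(R_0)_+\le\E_PR_0+\E_Pe^{-R_0}\le6$. Integrating over $y$ gives the claim.

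{\bf Proof of Part 3.}
Expanding the Gaussian transition densities gives $\log v_j(x)=c_j-\|x\|_2^2/(2t_N)-\E Y_j(x)$. Here $c_j$ is an explicit constant,
\[
Y_j(x)=(1+h)\sum_{l>j}\Big(\sqrt{\Delta_l}\,\langle Z_l,\bar s_l(X_l)\rangle+\frac{\Delta_l}2\|\bar s_l(X_l)\|_2^2\Big),
\]
and the forward chain starts from $X_j=x$. We have $|Y_j(x)|\le\sum_l(2\Lambda\|Z_l\|_2+\Lambda^2)$. So $Y_j(x)$ has sub-Gaussian norm at most some $K=\poly(d,N,1/\epsilon_0)$, uniformly in $x$.

Draw $n\ge K^2$ independent copies of $(Z_1,\dots,Z_N)$ once. Define $u_j$ by replacing $\E Y_j(x)$ with the average over these copies. Then $u_j$ is a fixed function of $x$, and $u_N=v_N=\cN(0,t_NI)$. By Fact~\ref{fac:subg}, Fubini's theorem and $\int v_j\le1$, we have $\E\|u_j-v_j\|_1\lesssim K/\sqrt n$. Take $n$ to be a large multiple of $(KN/\xi)^2$, and apply Markov's inequality and a union bound.
\end{proof}

On the event of Part 3, the pairs $(u_j,\wh q_j)$ give likelihood access.

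\subsection{The components that matter are visible}

The score error may hide a light component at some noise level. The next lemma shows that the total mass lost in this way does not grow with $N$ or $k$.

\begin{lemma}\label{lem:visible}
Suppose that
\begin{itemize}
\item $p=\sum_i\alpha_i\Gs_i\in\cM_k$ and $\epsilon\in(0,1)$;
\item $\xi=\frac\epsilon{16k}e^{-112/\epsilon}$, and $\|u_j-v_j\|_1\le\xi$ for all $j$.
\end{itemize}
Then there is an index set $\mathcal I$ such that every $\Gs_i$ with $i\in\mathcal I$ is $(\log(1/\xi),\epsilon/2)$-visible, and $p^\star=\sum_{i\in\mathcal I}\alpha_i\Gs_i$ satisfies
\[
\int\min(p^\star,q_0)\ge1-\TV(p,q_0)-3\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\nu_i=\alpha_i\Gs_i\min(1,q_0/p)$ and $m_i=\int\nu_i$. Then $\sum_i\nu_i=\min(p,q_0)$. Let $P_i$ be the measure on paths obtained by starting the forward chain from $X_0\sim\nu_i$. Then $\sum_iP_i\le P$. Let $\mathcal I$ be the set of $i$ with
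\[
m_i\ge\epsilon/k,\qquad m_i\ge\epsilon\alpha_i,\qquad\int R^*\,\d P_i\le14m_i/\epsilon .
\]
For each requirement, the indices that violate it have $\sum m_i\le\epsilon$. For the third one this follows from Part 2 of Lemma~\ref{lem:elbo}. Since $\min(p^\star,q_0)\ge\sum_{i\in\mathcal I}\nu_i$, the inequality in the lemma holds.

Fix $i\in\mathcal I$ and a level $j$. Write $\Gamma=(\Gs_i)_{(j)}$, and let $\nu$ be the marginal of $X_j$ under $P_i$. Then $\nu\le\min(\alpha_i\Gamma,q_j)$. We remove three sets, each of $\nu$-mass at most $m_i/8$.
\begin{itemize}
\item $A_1=\{q_j<m_i\Gamma/8\}$. It satisfies $\nu(A_1)\le q_j(A_1)\le m_i/8$.
\item $A_2=\{\log(q_j/v_j)>112/\epsilon\}$. Given $X_j$, the later states have the same law under $P_i$ and $P$. So $\int(\log(q_j/v_j))_+\,\nu\le\int R^*\,\d P_i\le14m_i/\epsilon$, and Markov's inequality applies.
\item $A_3=\{u_j<v_j/2\}\setminus A_2$. It satisfies $\nu(A_3)\le q_j(A_3)\le e^{112/\epsilon}v_j(A_3)\le2\xi e^{112/\epsilon}\le m_i/8$.
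\end{itemize}
Outside these sets,
\[
\min(u_j,\wh q_j)\ge v_j/2\ge e^{-112/\epsilon}m_i\Gamma/16\ge\xi\,\Gamma .
\]
The remaining region has $\nu$-mass at least $m_i/2$. Its $\Gamma$-mass is therefore at least $m_i/(2\alpha_i)\ge\epsilon/2$.
\end{proof}

\section{Putting It All Together}\label{app:together}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:proper}]
We prove the error bound $\OPT_k+10\epsilon+4\epsilon_0$. The theorems follow by running the algorithm with $\epsilon/10$.

Let $\xi$ be as in Lemma~\ref{lem:visible}. The algorithm has three stages.
\begin{enumerate}
\item Construct the functions $u_j$ by Part 3 of Lemma~\ref{lem:elbo}.
\item Run Lemma~\ref{lem:cover} with $a=\log(1/\xi)$, $\gamma=\epsilon/2$ and $\beta=0.01/k$, to obtain $\cL$ and $B$.
\item Run Lemma~\ref{lem:greedy} with $u=u_0$. For Theorem~\ref{thm:proper}, run Lemma~\ref{lem:proper} instead.
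\end{enumerate}
We have $a/\gamma\le\poly(\log(2k)/\epsilon)$. The same type of bound then holds for $B$ and $\log|\cL|$. This gives the stated running times.

Fix $p\in\cM_k$ with $\TV(p,q_0)\le\OPT_k+\epsilon$. Suppose that the first stage succeeds, and take $p^\star$ from Lemma~\ref{lem:visible}. By a union bound over its components, Condition~\ref{con:list} holds after the second stage with probability at least $0.99$. So all three stages succeed with probability at least $0.97$. In that case
\begin{align*}
1-\TV(\wh p,q_0)
&\ge\int\min(\wh p,u_0)-\int(u_0-q_0)_+\\
&\ge\int\min(p^\star,u_0)-5\epsilon-\int(u_0-q_0)_+\\
&\ge\int\min(p^\star,q_0)-5\epsilon-\|u_0-q_0\|_1\\
&\ge1-\OPT_k-10\epsilon-4\epsilon_0 .
\end{align*}
The first and third steps hold pointwise. The second is the guarantee of the third stage. The last uses Lemma~\ref{lem:visible} and $\|u_0-q_0\|_1\le\xi+4\epsilon_0\le\epsilon+4\epsilon_0$.
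\end{proof}

\section{More Calculation for the Applications}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Let $p'=p*\cN(0,t_0I)$, which lies in $\cM_k$. By data processing, $\OPT_k\le\TV(p',q_0)\le\TV(p,\pd)$. By Eq.~\eqref{eq:kl}, each component of $p'$ has KL divergence at most $dt_0^2/(2\sigma_{\min}^2)\le\epsilon^2/2$ from the corresponding component of $p$. So $\TV(p',p)\le\epsilon$. Apply the triangle inequality along $\wh p$, $q_0$, $p'$, $p$, $\pd$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:improper}]
Take $\wh q_j=q_j$, which we sample by adding noise to the data. Take $u_N=\cN(0,t_NI)$. By convexity of the KL divergence and Pinsker's inequality, $\|u_N-q_N\|_1\le\sqrt{M_2/t_N}\le\xi$. So we have likelihood access.

Let $\epsilon'=\epsilon/10$, so that $\xi=\epsilon'/(16k)$. Repeat the proof of Lemma~\ref{lem:visible} with accuracy $\epsilon'$, $v_j=q_j$ and $R^*=0$. The set $A_2$ is now empty, and the exponential factors are replaced by $1$. The lemma therefore holds with this value of $\xi$. Stages 2 and 3 of Section~\ref{app:together} then give error at most $\OPT_k+9\epsilon'+\|u_0-q_0\|_1\le\OPT_k+\epsilon$.
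\end{proof}

\end{document}
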